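\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Lip}{Lip}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Funnel control on Riemannian manifolds\\ without a normal form}
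\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Funnel control is established for minimum phase control-affine systems with known relative degree $r$, sign-definite gain and output on a complete Riemannian manifold, for uniformly regular references and funnels within the injectivity radius. The internal dynamics may be driven by the $r$-th derivative of the output, although only $r-1$ derivatives are measured. The controller prescribes a modulus of continuity by means of a filter bank, of which finitely many filters act along each solution. It depends on the system through one scalar sequence, and a fixed sequence suffices under polynomial Lyapunov estimates. Conversely, if $r=1$ and the input distribution is bracket generating along a non-compact connected output fibre, then every controller that tolerates errors of small $\mathcal C^{1/2}$-norm suffers finite escape time for some matched drift. For a class of multi-input systems whose inverse dynamics have Lipschitz constants growing with power $\kappa$, we show that it suffices to monitor the H\"older exponent $\alpha$ if, and only if, $\alpha>\max\set{1/2,\kappa/(1+\kappa)}$.
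\end{abstract}

\section{Introduction}

We study tracking with prescribed transient behaviour for the system
\begin{align}\label{eq:system}
\ddt x=f(x)+B(x)\big(u+a(t,x)\big),\qquad y=h(x).
\end{align}
The state lives on a manifold $M$ and the output on an $m$-dimensional Riemannian manifold $(N,g)$. The input $u$ and the unknown matched drift $a$ take values in $\mathcal T_yN$, and the relative degree is $r$. Given a reference $\yr$ and a funnel boundary $\psi$, we seek a feedback of $y,\dots,y^{(r-1)}$ which guarantees $d_g(y,\yr)<\psi$ and keeps state and input bounded, however fast $a$ grows in $x$.

Kirchhoff and Berger~\cite{KircBerg26} introduced Riemannian funnel control for $h=\mathrm{id}$ and $r=1$. They name nonlinear outputs and higher relative degree as the next step, see also~\cite{Kirc26}. This step brings in internal dynamics. The Euclidean theory~\cite{IlchRyanSang02,BergLeReis18,BergIlchRyan21,BergIlchRyan25} assumes that these are driven by $y,\dots,y^{(r-1)}$ alone and respond boundedly to bounded signals. For state space models, this structure comes from the Byrnes--Isidori normal form~\cite{ByrnIsid91}, which requires the distribution $\im B$ to be involutive. Two or more vector fields, however, are generically bracket generating~\cite{Lobr72}. The internal dynamics are then driven by $y^{(r)}$ as well, and the natural minimum phase condition is that of Liberzon, Morse and Sontag~\cite{LibeMorsSont02}, which bounds the state in terms of $y,\dots,y^{(r)}$. That condition has been used for stabilisation by state feedback~\cite{Libe04}. If $y^{(r)}$ were measured and $a$ were smooth, one could add an integrator and raise the relative degree. We ask how much of this last derivative is really needed.

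Under the assumptions of Section~\ref{sec:assumptions}, we obtain the following answers.
\begin{enumerate}[(i)]
\item Every minimum phase system admits funnel control without measurement of $y^{(r)}$ and without growth conditions (Theorems~\ref{thm:funnel} and~\ref{thm:exist}). The controller depends on the system only through $r$ and a sequence of thresholds, which is independent of $a$. Under polynomial Lyapunov estimates, the thresholds $1,2,3,\dots$ always work (Theorem~\ref{thm:explicit}).
\item The usual funnel controllers do not have this property. If $r=1$ and $\im B$ is bracket generating along a non-compact component of a fibre of $h$, then the state can escape in finite time while the error is arbitrarily small in $\mathcal C^{1/2}$ (Theorem~\ref{thm:holonomy}). Section~\ref{sec:example} gives a polynomial minimum phase system on $\R^3$ which defeats every locally Lipschitz finite-dimensional output feedback.
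\item For the class $\Sigma_\kappa$ of Definition~\ref{def:classes} with $N=\R^m$, $m\geq2$, one controller can serve the whole class while tolerating all errors of small $\mathcal C^{r-1,\alpha}$-norm if, and only if, $\alpha>\max\set{1/2,\kappa/(1+\kappa)}$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

Several tools are borrowed. The exponent $1/2$ is the threshold of Young's integral~\cite{Youn36} and the starting point of rough path theory~\cite{Lyon98,FrizVict10}. The generation of Lie brackets by fast oscillations is classical~\cite{KurzJarn88,Liu97}. Filtered derivatives of one sufficiently large bandwidth are standard in semiglobal stabilisation~\cite{TeelPral95}, and we reduce the relative degree by a linear combination of error derivatives as in~\cite{ChowKhal19}. Finite escape that is invisible in the output is the obstruction to output feedback found in~\cite{MazePralDaya94}.

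Throughout, $f$, $B$ and $h$ are smooth, and $(N,g)$ is connected and complete. For the analysis, we regard $M$ and $N$ as closed submanifolds of Euclidean spaces with norm $\abs{\cdot}$. The control law does not use these embeddings.

\section{Reminder on H\"older paths and Lie brackets}

For a function $\phi$ on an interval, put $[\phi]_\alpha:=\sup_{s\neq t}\abs{\phi(t)-\phi(s)}/\abs{t-s}^\alpha$. Above the exponent $1/2$, integrals against a path are controlled by this seminorm.

\begin{lemma}[{Young~\cite{Youn36}, cf.~\cite[Chapter 6]{FrizVict10}}]\label{lem:young}
For $\alpha\in(\frac12,1)$, there is $C_\alpha>0$ so that, for all $\alpha$-H\"older matrix-valued $\phi$, all Lipschitz $w$ on $[s,t]$ and all $s_*\in[s,t]$,
\begin{align*}
\abs{\int_s^t\big(\phi(\tau)-\phi(s_*)\big)\dot w(\tau)\,\dd\tau}\leq C_\alpha[\phi]_\alpha[w]_\alpha(t-s)^{2\alpha}.
\end{align*}
\end{lemma}

At the exponent $1/2$, arbitrarily small paths generate arbitrary multiples of a Lie bracket. The following lemma is the classical averaging argument, with a lacunary sum in place of a single frequency in order to reach this exponent.

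\begin{lemma}\label{lem:bracket}
Let $Y(t,\cdot)$, $Z_1$ and $Z_2$ be smooth vector fields on an open subset of $M$, with $Y$ smooth in $t$. Let $b\in\mathcal C^\infty([0,T],\R)$, and let $\bar x$ solve $\dot x=Y+b[Z_1,Z_2]$ on $[0,T]$. For each $\varepsilon>0$, there are smooth $\phi,\vartheta:[0,T]\to\R$, vanishing at $0$ and $T$ and with $[\phi]_{1/2},[\vartheta]_{1/2}<\varepsilon$, so that the solution of
\begin{align*}
\dot x=Y+\dot\phi Z_1+\dot\vartheta Z_2,\qquad x(0)=\bar x(0),
\end{align*}
exists on $[0,T]$ and satisfies $\abs{x-\bar x}<\varepsilon$.
\end{lemma}
\begin{proof}
For $K,n\in\mathbb N$, put $\Omega_j:=2\pi4^jn/T$ and
\begin{align*}
\phi(t):=\frac{2b(t)}{\sqrt K}\sum_{j=1}^K\frac{\cos\Omega_jt-1}{\sqrt{\Omega_j}},\qquad
\vartheta(t):=\frac1{\sqrt K}\sum_{j=1}^K\frac{\sin\Omega_jt}{\sqrt{\Omega_j}}.
\end{align*}
Splitting the sum at $\Omega_j\tau=1$ gives $\sum_j\Omega_j^{-1/2}\min\set{2,\Omega_j\tau}\leq6\sqrt\tau$ for all $\tau>0$. Both seminorms are therefore $O(K^{-1/2})$, uniformly in $n$. Fix $K$ so that they are less than $\varepsilon$, and let $n\to\infty$. Then $\phi,\vartheta=O(n^{-1/2})$, and
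\begin{align*}
\dot\phi\vartheta=-\frac{2b}{K}\sum_{j,l=1}^K2^{j-l}\sin\Omega_jt\,\sin\Omega_lt+O(n^{-1})
\end{align*}
is bounded. The non-oscillating part of this sum is $-b$. Hence, integration by parts shows that $\int_0^t(\dot\phi\vartheta+b)[Z_1,Z_2](\bar x)\,\dd\tau\to0$ uniformly in $t$.

Let $\Phi^i$ be the flow of $Z_i$, and substitute $x=\Phi^2_\vartheta(\Phi^1_\phi(\hat x))$. The equation becomes
\begin{align*}
\ddt\hat x&=(\Phi^1_\phi)^*\big((\Phi^2_\vartheta)^*(Y+\dot\phi Z_1)-\dot\phi Z_1\big)=Y-\dot\phi\vartheta[Z_1,Z_2]+O(n^{-1/2}),
\end{align*}
uniformly on a compact neighbourhood of $\bar x([0,T])$. As long as $\hat x$ stays in this neighbourhood, we obtain $\abs{\hat x(t)-\bar x(t)}\leq C\int_0^t\abs{\hat x-\bar x}\dd\tau+o(1)$ with $C$ independent of $n$. By Gronwall's lemma, $\hat x$ exists on $[0,T]$ for large $n$ and converges uniformly to $\bar x$. The same then holds for $x$.
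\end{proof}

\section{The modulus of continuity as a design parameter}

An error that runs through a circle of radius $\varepsilon$ with frequency $\Omega$ sweeps out area at a rate proportional to $\varepsilon^2\Omega$. If $\im B$ is not involutive, this area moves the internal state. A funnel restricts $\varepsilon$ but not $\Omega$. We therefore prescribe a bound for the speed of the error on each time scale $2^{-j}$.

\begin{definition}\label{def:bank}
A \textit{threshold sequence} is a sequence $\ell=(\ell_j)_{j\geq0}$ in $[1,\infty)$ with $\ell_j\to\infty$. For a locally Lipschitz signal $z:[0,\omega)\to\R^m$, its \textit{filter bank} is
\begin{align*}
\dot\xi_j=\zeta_j:=2^j(z-\xi_j),\qquad\xi_j(0)=z(0),\qquad e_j:=\max\set{\frac{\abs{\zeta_j}}{\ell_j}-1,0}.
\end{align*}
The $j$-th filter is \textit{active} when $e_j>0$. With sums over the active filters, put
\begin{align*}
\rho:=\Big(\abs z^2+\sum_je_j^2\Big)^{1/2},\qquad G:=z+\sum_j\frac{2^je_j}{\ell_j}\frac{\zeta_j}{\abs{\zeta_j}}.
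\end{align*}
\end{definition}

In the controller, $\rho$ will replace the size of the error and $G$ its direction.

\begin{lemma}\label{lem:bank}
\begin{enumerate}[(i)]
\item If $\abs{\dot z}\leq\ell_j$ almost everywhere on $[0,T]$, then the $j$-th filter is inactive on $[0,T]$. In particular, the above sums are locally finite.
\item If $\rho<1$, then $\abs{z(t)-z(s)}\leq4\ell_j(\abs{t-s}+2^{-j})$ for all $j,s,t$.
\item With $\Delta:=\sum_j2^je_j(1+e_j)$, we have $\rho\leq\abs G+2\Delta$ and, almost everywhere,
\begin{align*}
\ddt\tfrac12\rho^2=\langle G,\dot z\rangle-\Delta.
\end{align*}
\item If $\ell_j=2^{(1-\alpha)j}$ with $\alpha\in(0,1)$, and $[z]_\alpha\leq1$, then no filter is ever active.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\dot\zeta_j=2^j(\dot z-\zeta_j)$ and $\zeta_j(0)=0$, which gives (i). If $\rho<1$, then $\abs{\zeta_j}<2\ell_j$, and (ii) follows from $z=\xi_j+2^{-j}\zeta_j$ and $\dot\xi_j=\zeta_j$. The function $e_j^2$ is continuously differentiable in $\zeta_j$, and for an active filter
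\begin{align*}
\ddt\tfrac12e_j^2=\frac{2^je_j}{\ell_j}\Big\langle\frac{\zeta_j}{\abs{\zeta_j}},\dot z\Big\rangle-2^je_j(1+e_j).
\end{align*}
Summation gives the identity in (iii). The inequality follows from $\rho\leq\abs z+\sum_je_j$, $\abs{G-z}\leq\Delta$ and $\sum_je_j\leq\Delta$. For (iv), put $z(t):=z(0)$ for $t<0$. Then
\begin{align*}
\abs{\zeta_j(t)}=2^j\abs{\int_0^\infty\mathrm e^{-s}\big(z(t)-z(t-2^{-j}s)\big)\,\dd s}\leq2^{(1-\alpha)j}[z]_\alpha\leq\ell_j,
\end{align*}
so that $e_j=0$.
\end{proof}

\section{Assumptions}\label{sec:assumptions}

Put $h_0:=h$ and $h_{i+1}:=\dd h_i\,f$; these maps take values in the ambient space of $N$. The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass:degree}
We have $\dd h_i\,B=0$ for $0\leq i\leq r-2$. The gain $\Gamma(x):=\dd h_{r-1}B(x)$ is an endomorphism of $\mathcal T_{h(x)}N$, and there is $\sigma\in\set{\pm1}$ with $\sigma g(X,\Gamma(x)X)>0$ for all $x$ and all $X\neq0$. The drift $a$ is measurable in $t$, and on each compact subset of $M$ it is bounded and Lipschitz in $x$, uniformly in $t\geq0$.
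\end{assumption}

A general input bundle is reduced to this setting by a known bundle isomorphism, as in~\cite[Assumption 5.3]{KircBerg26}.

A \textit{trajectory} is a locally Lipschitz curve in $M$ with $\dot x\in f(x)+\im B(x)$ almost everywhere. This notion does not depend on $a$. Along a trajectory, $y^{(i)}=h_i(x)$ for $i<r$, and we write $w:=y^{(r-1)}$. If $\dot x=f+B\hat u$, then $\dot w=h_r+\Gamma\hat u$. Let $\Pi(y)$ be the Euclidean orthogonal projection onto $\mathcal T_yN$. Eliminating $\hat u$ gives the \textit{inverse dynamics}
\begin{align}\label{eq:inverse}
\dot x=q(x)+P(x)\dot w,\qquad P:=B\Gamma^{-1}\Pi(h),\quad q:=f-Ph_r.
\end{align}
For $r=1$, the distribution $\im B$ is a connection for the submersion $h$, the map $P$ is its horizontal lift, and $q$ is tangent to the fibres. For $n\in\mathbb N$, put
\begin{align*}
X_n:=\set{x\in M\,\big\vert\,\abs{h_i(x)}\leq n\text{ for }0\leq i<r}.
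\end{align*}

\begin{definition}\label{def:minphase}
The system is \textit{minimum phase} if, for each $n$, there are a $\mathcal{KL}$-function $\beta_n$ and $c_n\geq0$ so that each trajectory $x:[0,T]\to X_n$ with $\abs{\dot w}\leq n$ almost everywhere satisfies $\abs{x(T)}\leq\beta_n(\abs{x(0)},T)+c_n$.
\end{definition}

This is a version without equilibrium of the estimate of the state by $y,\dots,y^{(r)}$ in~\cite{LibeMorsSont02}. Our controller does not bound $\dot w$ a priori, so that we need the following property instead.

\begin{definition}\label{def:admissible}
A threshold sequence $\ell$ is \textit{admissible} for the system if, for each $n$, there is $R$ so that, for all $T$, each trajectory $x:[0,T]\to X_n$ with $\abs{x(0)}\leq n$ and
\begin{align}\label{eq:modulus}
\forall\,j\geq0\ \forall\,s,t\in[0,T]:\ \abs{w(t)-w(s)}\leq n\ell_j\big(\abs{t-s}+2^{-j}\big)
\end{align}
satisfies $\abs x\leq R$.
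\end{definition}

In the classical situation, where the state is bounded in terms of $x(0)$ and $y,\dots,y^{(r-1)}$, every threshold sequence is admissible. In general, explicit sequences are obtained from Lyapunov estimates. For a smooth proper function $W:M\to[1,\infty)$, put $\theta:=\dd W\,P$ and $X_{n,R}:=X_n\cap\set{W\leq R}$.

\begin{definition}\label{def:classes}
\begin{enumerate}[(i)]
\item The system belongs to $\Sigma_\kappa$, $\kappa\geq0$, if there is such a $W$ and, for each $n$, a constant $C$ so that, for all $R\geq1$, on $X_{n,R}$
\begin{gather*}
\dd W\,q\leq C-W/C,\qquad\abs q\leq CR,\\
\abs P,\abs\theta,\Lip W\leq C,\qquad\Lip P,\Lip\theta\leq CR^\kappa.
\end{gather*}
\item The system is \textit{tame} if there is such a $W$ and, for each $n$, constants $C,\nu\geq1$ so that $\abs q$, $\abs P$, $\Lip W$, $\Lip P$ and $\Lip\theta$ are at most $CR^\nu$ on $X_{n,R}$ for all $R\geq1$, and
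\begin{align*}
\dd W\,q+W^{1/\nu}\abs\theta\leq-W^{-\nu}\qquad\text{on }X_n\cap\set{W\geq C}.
\end{align*}
\end{enumerate}
\end{definition}

Neither class restricts the part of $f$ that lies in $\im B$. Tameness is automatic for polynomial data with a polynomial Lyapunov function.

\begin{example}
Let $M$ and $N$ be Euclidean spaces, and let $f$, $h$, $P$ and $W$ be polynomial. Suppose that, for each $n$, we have $\dd W\,q+n\abs\theta<0$ on $X_n$ outside a compact set. For large $R$, the maxima of $\abs x$, $1/\abs{\dd W\,q}$ and $\abs\theta/\abs{\dd W\,q}$ over $X_n\cap\set{W=R}$ are semialgebraic in $R$, and the last one tends to zero. Hence the first two grow at most polynomially and the last one is bounded by a negative power of $R$, cf.~\cite[Section 2.6]{BochCostRoy98}. The system is therefore tame.
\end{example}

Finally, we use a uniform version of the assumptions on the funnel in~\cite{KircBerg26}.

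\begin{assumption}\label{ass:funnel}
The reference $\yr\in\mathcal C^\infty([0,\infty),N)$ and the boundary $\psi\in\mathcal C^\infty([0,\infty),\R)$ are bounded together with their derivatives up to order $r$. Moreover, $\inf\psi>0$ and $\inf\big(\mathrm{inj}_g(\yr)-\psi\big)>0$.
\end{assumption}

\section{Funnel control without a normal form}

We first show that each admissible sequence yields a funnel controller. We then construct admissible sequences, and finally prove the lower bounds.

\subsection{The closed loop}

Let Assumption~\ref{ass:funnel} hold, and let $O(t):\R^m\to\mathcal T_{\yr(t)}N$ be a parallel orthonormal frame along $\yr$. Then $\chi(t,z):=\exp_{\yr(t)}\big(\psi(t)O(t)z\big)$ parametrises the funnel at time $t$ by the unit ball. For a design parameter $\lambda>0$, define errors $z_1,\dots,z_r$ by
\begin{align}\label{eq:errors}
y=\chi(t,z_1),\qquad z_{i+1}=z_i+\lambda^{-1}\dot z_i,\qquad z:=z_r.
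\end{align}
Then $\abs{z_1}=d_g(y,\yr)/\psi$. The $z_i$ are computed from $t,y,\dots,y^{(r-1)}$, and hence they are smooth functions of $(t,x)$. Put
\begin{align*}
\mathcal D:=\set{(t,x)\,\big\vert\,d_g(h(x),\yr(t))<\psi(t),\ \abs{z_i(t,x)}<1\text{ for all }i}.
\end{align*}
If $h(x^0)$ lies in the funnel at time zero, then $(0,x^0)\in\mathcal D$ for all large $\lambda$.

Put $S:=\partial_z\chi(t,z_1):\R^m\to\mathcal T_yN$. Choose a smooth $\mathcal N:[1,\infty)\to\R$ with $\limsup_{k\to\infty}\sigma\mathcal N(k)=\infty$; the choice $\mathcal N(k)=k\cos k$ serves both signs. With $\rho$ and $G$ from the filter bank of $z$, the controller is
\begin{align}\label{eq:controller}
u=\psi\,(S^{-1})^*v,\qquad v=-\mathcal N(k)\frac{G}{\max\set{1,\abs G}},\qquad k=\frac1{1-\rho},
\end{align}
where the adjoint is taken with respect to $g$. A solution of the closed loop is a locally Lipschitz curve with graph in $\mathcal D$ and $\rho<1$ which satisfies~\eqref{eq:system} and~\eqref{eq:controller} almost everywhere.

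\begin{remark}
Let $r=1$ and $\mathcal N(k)=k$. The gradient of $\frac12\abs z^2$ with respect to $y$ is $(S^{-1})^*z=-\psi^{-2}\exp_y^{-1}(\yr)$. While no filter is active, \eqref{eq:controller} thus reads $u=\exp_y^{-1}(\yr)/\big(\psi-d_g(y,\yr)\big)$, which is the controller of~\cite[Theorem 5.1]{KircBerg26}.
\end{remark}

\begin{lemma}\label{lem:coordinates}
There is $n_0$ so that each trajectory with graph in $\mathcal D$ stays in $X_{n_0}$ and satisfies
\begin{align}\label{eq:wz}
\abs{w(t)-w(s)}\leq n_0\big(\abs{t-s}+\abs{z(t)-z(s)}\big).
\end{align}
If it solves~\eqref{eq:system} with $u=\psi(S^{-1})^*v$, then $\dot z=F(t,x)+\Lambda(t,x)v$. For $(t,x)\in\mathcal D$ with $x$ in a fixed compact set, $F$ and $\Lambda$ are bounded and $\sigma\Lambda$ is uniformly positive definite.
\end{lemma}
\begin{proof}
The curve $O$ stays in a compact part of the orthonormal frame bundle. By the equation of parallel transport, its derivatives up to order $r$ are bounded. Hence all derivatives of $\chi$ up to order $r$ are bounded for $t\geq0$ and $\abs z\leq1$. Since $\mathrm{inj}_g$ is continuous, cf.~\cite{Lee18}, Assumption~\ref{ass:funnel} and compactness show that $S^{-1}$ is bounded as well.

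Differentiating~\eqref{eq:errors} gives $y^{(i)}=\Psi_i(t,z_1,\dots,z_{i+1})$ for $i<r$, where $\Psi_i$ and its first derivatives are bounded for $t\geq0$ and arguments in the unit ball. Moreover, $\abs{\dot z_i}\leq2\lambda$ for $i<r$. This proves the first claim. Since $\partial_{z_r}\Psi_{r-1}=\lambda^{r-1}S$, we have
\begin{align*}
h_r+\Gamma(u+a)=\dot w=\lambda^{r-1}S\dot z+E(t,z_1,\dots,z_r)
\end{align*}
with bounded $E$. The remaining claims follow with $F=\lambda^{1-r}S^{-1}(h_r-E+\Gamma a)$ and $\Lambda=\lambda^{1-r}\psi S^{-1}\Gamma(S^{-1})^*$.
\end{proof}

\begin{theorem}\label{thm:funnel}
Let Assumptions~\ref{ass:degree} and~\ref{ass:funnel} hold, and let $\ell$ be admissible. For each $(0,x^0)\in\mathcal D$, the closed loop~\eqref{eq:system},~\eqref{eq:controller} has a unique maximal solution with $x(0)=x^0$, and this solution is defined on $[0,\infty)$. The signals $x$, $u$, $k$ and $\xi_j$ are bounded, and there are $\delta>0$ and $J\in\mathbb N$ so that
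\begin{align*}
\forall\,t\geq0:\ d_g(y(t),\yr(t))\leq\psi(t)-\delta
\end{align*}
and no filter with index $j\geq J$ is ever active. The bounds, $\delta$ and $J$ are uniform for $(0,x^0)$ in a compact subset of $\mathcal D$.
\end{theorem}
\begin{proof}
\textit{Step 1: Existence and uniqueness.} Deleting all filters with $j\geq J$ gives a finite-dimensional Carath\'eodory equation with locally Lipschitz right-hand side, which we call the $J$-loop. Let $x$ be a solution on $[0,t_0]$, $t_0\geq0$. Choose $L$ larger than the Lipschitz constant of $z$ on $[0,t_0]$, and larger than $\abs F+\abs\Lambda\abs{\mathcal N}$ on a neighbourhood of $(t_0,x(t_0),k(t_0))$. Choose $J$ with $\ell_j\geq L$ for all $j\geq J$. By Lemma~\ref{lem:bank}(i), $x$ solves the $J$-loop. Its continuation as a solution of the $J$-loop satisfies $\abs{\dot z}\leq L$ for a short time, because $\abs v\leq\abs{\mathcal N(k)}$. During that time, it solves the full closed loop. Any two solutions on a compact interval solve the same $J$-loop for large $J$, and hence coincide. There is thus a unique maximal solution, defined on an interval $[0,\omega)$.

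\textit{Step 2: The state is bounded.} By Lemma~\ref{lem:bank}(ii) and~\eqref{eq:wz}, the estimate~\eqref{eq:modulus} holds for each $n\geq5n_0$. Admissibility gives a bound for $x$ on $[0,\omega)$ which depends only on a bound for $\abs{x^0}$. By Lemma~\ref{lem:coordinates}, there are $\bar F,\gamma>0$ with $\abs F\leq\bar F$ and $\sigma\langle G,\Lambda G\rangle\geq\gamma\abs G^2$ along the solution.

\textit{Step 3: The gain is bounded.} Put $\varepsilon:=1/(8+8\bar F)$. Choose $k_2>k_1\geq\max\set{2,k(0)}$ with $\varepsilon\gamma\sigma\mathcal N\geq\bar F$ on $[k_1,k_2]$. For almost all $t$ with $k(t)\in[k_1,k_2]$, we have $\rho\geq\frac12$ and, by Lemma~\ref{lem:bank}(iii),
\begin{align*}
\ddt\tfrac12\rho^2\leq\abs G\big(\bar F-\gamma\sigma\mathcal N(k)\min\set{1,\abs G}\big)-\Delta.
\end{align*}
If $\abs G\geq\varepsilon$, then the bracket is non-positive. If $\abs G<\varepsilon$, then $\bar F\abs G\leq\frac18$, whereas $\Delta\geq\frac12(\rho-\abs G)\geq\frac3{16}$. In both cases, $\ddt\rho^2\leq0$. Therefore, $k\leq k_1$ on $[0,\omega)$.

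\textit{Step 4: Conclusion.} We have $\abs{z_r}\leq\rho\leq1-1/k_1$. From $\dot z_i=\lambda(z_{i+1}-z_i)$, we obtain $\abs{z_i}\leq\max\set{\abs{z_i(0)},\sup\abs{z_{i+1}}}$. Hence all $\abs{z_i}$ are bounded away from one, which gives $\delta$. Likewise, $\abs{\xi_j}\leq1$. Since $k$ and $x$ are bounded, so are $u$, $\dot x$ and $\dot z$, and Lemma~\ref{lem:bank}(i) gives $J$. If $\omega$ were finite, $x$ would extend to a solution on $[0,\omega]$, and Step~1 would contradict maximality. All constants depend on $x^0$ only through upper bounds for $\abs{x^0}$ and $\max_i\abs{z_i(0)}$.
\end{proof}

In particular, a finite-dimensional truncation of~\eqref{eq:controller} serves any given compact set of initial states in $\mathcal D$.

\subsection{Admissible sequences}

We use the standard a priori estimate for Young differential equations.

\begin{lemma}\label{lem:apriori}
Let $\alpha\in(\frac12,1)$, and let $x$ be a trajectory on a compact interval of length at most $\tau$. Suppose that $\abs q\leq Q$, $\abs P\leq A$ and $\Lip P\leq L$ on its image, and that $[w]_\alpha\leq H$. If $2C_\alpha LH\tau^\alpha\leq1$, then $[x]_\alpha\leq2(Q\tau^{1-\alpha}+AH)$.
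\end{lemma}
\begin{proof}
Integrating~\eqref{eq:inverse} and applying Lemma~\ref{lem:young} gives $[x]_\alpha\leq Q\tau^{1-\alpha}+AH+C_\alpha LH\tau^\alpha[x]_\alpha$. Since $x$ is Lipschitz, $[x]_\alpha$ is finite and the last term can be absorbed.
\end{proof}

For a trajectory in $X_n$ that satisfies~\eqref{eq:modulus}, we have the implication
\begin{align}\label{eq:hoelder}
\ell_j\leq C2^{(1-\alpha)j}\text{ for all }j\quad\Longrightarrow\quad[w]_\alpha\leq4Cn.
\end{align}
Indeed, choose $j$ with $2^{-j-1}<\abs{t-s}\leq2^{-j}$ if $\abs{t-s}\leq1$, and use $\abs w\leq n$ otherwise.

\begin{theorem}\label{thm:exist}
Every minimum phase system has an admissible threshold sequence.
\end{theorem}
\begin{proof}
Call a trajectory \textit{$(n,\tau)$-regular} if it stays in $X_n$ and satisfies
\begin{align*}
[w]_{3/4}\leq n,\qquad\abs{w(t)-w(s)}\leq n\big(\abs{t-s}+\tau\big)\quad\text{for all }s,t.
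\end{align*}

\textit{Step 1: For each $n$, there are $\tau_n,R_n>0$ so that each $(n,\tau_n)$-regular trajectory with $\abs{x(0)}\leq n$ satisfies $\abs x\leq R_n$.} Put $R':=\max\set{n,c_n+2}$ and $R_n:=R'+\beta_n(R',0)+c_n+1$. Choose $T_*>0$ with $\beta_n(R',T_*)\leq1$. We claim that, for some $\tau>0$, each $(n,\tau)$-regular trajectory on $[0,T]$ with $T\leq T_*$ and $\abs{x(0)}\leq R'$ satisfies $\abs x<R_n$, and also $\abs{x(T)}\leq R'$ if $T=T_*$. Applying the claim on consecutive intervals of length $T_*$ then completes Step~1.

Suppose that the claim fails. Then there are $(n,1/l)$-regular trajectories $x_l$ on $[0,T_l]$, $l\in\mathbb N$, with $T_l\leq T_*$, $\abs{x_l(0)}\leq R'$, $\abs{x_l}\leq R_n$ and
\begin{align}\label{eq:alternative}
\abs{x_l(T_l)}=R_n\qquad\text{or}\qquad\big(T_l=T_*\text{ and }\abs{x_l(T_l)}\geq R'\big).
\end{align}
Extend $x_l$ and $w_l$ constantly to $[0,T_*]$. On the compact set $M\cap\set{\abs x\leq R_n}$, the maps $q$ and $P$ are bounded and Lipschitz. Lemma~\ref{lem:apriori}, applied on subintervals of a fixed small length, shows that $(x_l)$ is bounded in $\mathcal C^{3/4}$. Along a subsequence, $T_l\to\bar T$ and $x_l\to\bar x$ uniformly. The limit $\bar x$ stays in $X_n$, and $\bar w:=h_{r-1}(\bar x)$ has Lipschitz constant at most $n$. By interpolation, $w_l\to\bar w$ and $P(x_l)\to P(\bar x)$ in $\mathcal C^{2/3}$. Lemma~\ref{lem:young} therefore shows that both
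\begin{align*}
\int_0^t\big(P(x_l)-P(\bar x)\big)\dot w_l\,\dd s\qquad\text{and}\qquad\int_0^tP(\bar x)(\dot w_l-\dot{\bar w})\,\dd s
\end{align*}
tend to zero. Passing to the limit in the integrated form of~\eqref{eq:inverse}, we see that $\bar x$ is Lipschitz and solves $\dot{\bar x}=q(\bar x)+P(\bar x)\dot{\bar w}$ on $[0,\bar T]$. It is thus a trajectory, and Definition~\ref{def:minphase} gives $\abs{\bar x(\bar T)}\leq\beta_n(R',\bar T)+c_n$. This is less than $R_n$, and less than $R'$ if $\bar T=T_*$, which contradicts~\eqref{eq:alternative}.

\textit{Step 2: The sequence.} Choose $j_1<j_2<\dots$ with $2^{-j_n}\leq\tau_{4n^2}$, and put
\begin{align*}
\ell_j:=\min\set{2^{j/4},\ \min\set{n\geq1\,\vert\,j_n\geq j}}.
\end{align*}
This is a threshold sequence with $\ell_{j_n}\leq n$. By~\eqref{eq:hoelder} and by~\eqref{eq:modulus} for $j=j_n$, a trajectory as in Definition~\ref{def:admissible} is $(4n^2,\tau_{4n^2})$-regular. It is therefore bounded by $R_{4n^2}$.
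\end{proof}

\begin{theorem}\label{thm:explicit}
\begin{enumerate}[(i)]
\item If $\max\set{\frac12,\frac\kappa{1+\kappa}}<\alpha<1$, then $\ell_j=2^{(1-\alpha)j}$ is admissible for every system in $\Sigma_\kappa$.
\item The sequence $\ell_j=j+1$ is admissible for every tame system.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $n$. In case (i), choose $\mu$ with $\kappa/\alpha<\mu<1/(1-\alpha)$. In case (ii), put $\mu:=8\nu$ and choose $\alpha\in[\frac34,1)$ with $\mu(1-\alpha)<1/\nu$. By~\eqref{eq:hoelder}, there is $H$ so that all trajectories as in Definition~\ref{def:admissible} satisfy $[w]_\alpha\leq H$. Since $W$ is proper, it suffices to show that none of them reaches the level $W=R$ if $R$ is large. All asymptotic statements below refer to $R\to\infty$ and are uniform in the trajectory.

Suppose that the level is first reached at time $t$. Put $\tau:=R^{-\mu}$ and $I:=[t-\tau,t]\cap[0,t]$. Let $Q$, $A$ and $L$ be the bounds on $X_{n,R}$ from Definition~\ref{def:classes} for $\abs q$, for $\abs P$, and for $\Lip P$ and $\Lip\theta$. In both cases, $L\tau^\alpha\to0$. Lemma~\ref{lem:apriori} gives $[x]_\alpha=O(Q\tau^{1-\alpha}+A)$ on $I$. The oscillation of $W(x)$ on $I$ is therefore at most $\Lip W\cdot O(Q\tau+A\tau^\alpha)=o(R)$. Hence $W(x)\geq R/2$ on $I$. As $W(x(0))$ is bounded, $I$ has full length $\tau$.

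By~\eqref{eq:inverse}, we have $\ddt W(x)=\dd W\,q+\theta\dot w$. Apply Lemma~\ref{lem:young} on $I$ to $\phi=\theta(x)$, with $s_*$ a point at which $\abs{\theta(x)}$ is minimal. This yields
\begin{equation}\label{eq:lyapunov}
\begin{aligned}
0&<\frac{W(x(t))-W(x(t-\tau))}\tau\\
&\leq\max_I\big(\dd W\,q+H\tau^{\alpha-1}\abs\theta\big)+O\big(L\tau^\alpha(Q+A\tau^{\alpha-1})\big).
\end{aligned}
\end{equation}
In case (i), $\tau^{\alpha-1}=o(R)$, and the right-hand side is at most $-R/(2C)+o(R)$. In case (ii), $\tau^{\alpha-1}=o(R^{1/\nu})$ and $\tau^\alpha\leq R^{-6\nu}$, and the right-hand side is at most $-R^{-\nu}+O(R^{-3\nu})$. In both cases, \eqref{eq:lyapunov} fails for large $R$.
\end{proof}

\subsection{The sharp exponent}

Let the reference be a constant $y_0$. An \textit{output signal} is a curve $y:[0,\omega)\to N$, $0<\omega\leq\infty$, with locally Lipschitz $y^{(r-1)}$. For $\alpha\in[0,1)$, put
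\begin{align*}
\norm y_\alpha:=\sum_{i=0}^{r-1}\sup\abs{(y-y_0)^{(i)}}+[y^{(r-1)}]_\alpha.
\end{align*}

\begin{definition}
A \textit{controller} is a causal map that assigns to each output signal in its domain a measurable, locally bounded input on the same interval. It has \textit{order $\alpha$} if there is $\varepsilon>0$ so that each signal with $\norm y_\alpha<\varepsilon$ lies in the domain and produces $\abs u\leq1/\varepsilon$. It is \textit{locally of order $\alpha$} if this is required only for $\omega\leq\varepsilon$.
\end{definition}

Since $\norm y_\alpha\leq3\norm y_{\alpha'}$ for $\alpha\leq\alpha'$, order $\alpha$ implies order $\alpha'$. Every finite-dimensional dynamic feedback of $t,y,\dots,y^{(r-1)}$ is locally of order zero, provided that its data are locally Lipschitz near its initial state and zero error. This includes the static funnel controllers of~\cite{BergIlchRyan21,KircBerg26} with smooth design parameters.

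A controller that serves all drifts $a$ must exclude the output of every escaping trajectory from its domain.

\begin{lemma}\label{lem:adversary}
Let $x:[0,\omega)\to M$ be a trajectory with $\abs{x(t)}\to\infty$ as $t\to\omega$, whose output lies in the domain of a controller. Then $x$ solves the closed loop for some drift $a$ satisfying Assumption~\ref{ass:degree}.
\end{lemma}
\begin{proof}
Write $\dot x=f(x)+B(x)\hat u$, and let $u$ be the response of the controller. Both $\hat u$ and $u$ are locally bounded on $[0,\omega)$. Choose a smooth compactly supported function $\varphi$ with $\varphi(0)=1$, and put
\begin{align*}
a(t,x'):=\varphi(x'-x(t))\,\Pi(h(x'))\big(\hat u(t)-u(t)\big)\qquad\text{for }t<\omega,
\end{align*}
and $a:=0$ for $t\geq\omega$. Then $u+a(t,x(t))=\hat u$. On a given compact set, $a(t,\cdot)$ vanishes unless $t$ lies in a compact subinterval of $[0,\omega)$. This gives the required bounds.
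\end{proof}

The next theorem holds however stable the zero dynamics are.

\begin{theorem}\label{thm:holonomy}
Let $r=1$, and let $M_0$ be a non-compact connected component of $h^{-1}(y_0)$ at each point of which $\im B$ is bracket generating. For all $x^0\in M_0$ and $\varepsilon>0$, there is a trajectory $x:[0,\varepsilon)\to M$ with
\begin{align*}
x(0)=x^0,\qquad\norm y_{1/2}<\varepsilon,\qquad\lim_{t\to\varepsilon}\abs{x(t)}=\infty.
\end{align*}
Consequently, for each controller that is locally of order $\frac12$, there is a drift $a$ for which the closed loop has a solution from $x^0$ with finite escape time.
\end{theorem}
\begin{proof}
Choose coordinates $z=(z^1,\dots,z^m)$ centred at $y_0$. Over their domain, let $P_i$ be the section of $\im B$ with $\dd h\,P_i=\partial/\partial z^i$. Since the coordinate fields commute, all nested brackets $[P_{i_1},[P_{i_2},\dots,P_{i_l}]]$ of length $l\geq2$ are tangent to the fibres of $h$. By assumption, they span the tangent space of $M_0$ at each point.

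\textit{Step 1: Each smooth curve $c:[0,T]\to M_0$ is uniformly approximated by trajectories that start at $c(0)$, end in $h^{-1}(y_0)$ and have arbitrarily small $[z]_{1/2}$.} The vector $\dot c-q(c)$ is tangent to $M_0$. Using a partition of unity on $[0,T]$, we see that $c$ solves an equation
\begin{align}\label{eq:extended}
\dot x=q+\sum_i\dot z^iP_i+\sum_Zb_Z(t)Z
\end{align}
with $z\equiv0$ and smooth $b_Z$, where $Z$ runs through the nested brackets of length between two and some finite bound.

Take a bracket $Z=[P_i,Z']$ of maximal length in~\eqref{eq:extended}. By Lemma~\ref{lem:bracket}, the term $b_ZZ$ may be replaced by $\dot\phi P_i+\dot\vartheta Z'$ with an arbitrarily small change of the solution. The new equation is again of the form~\eqref{eq:extended}: we add $\phi$ to $z^i$, and we add $\vartheta$ to $z^j$ if $Z'=P_j$, or $\dot\vartheta$ to $b_{Z'}$ otherwise. The function $z$ still vanishes at $0$ and $T$, and $[z]_{1/2}$ changes arbitrarily little. After finitely many such steps, no bracket is left. The solution is then a trajectory whose output has coordinates $z$.

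\textit{Step 2: Concatenation.} Since $M_0$ is closed, connected and non-compact, there is a continuous curve $c_*:[1,\infty)\to M_0$ with $c_*(1)=x^0$ and $\abs{c_*(s)}\to\infty$. Let $U_n$ be a connected open neighbourhood of $c_*([n,n+1])$ in $M_0$ which lies within distance one of that set. Suppose that the trajectory constructed so far ends in $U_n$. Join its endpoint to $c_*(n+1)$ by a smooth curve in $U_n$ of duration $2^{-n}\varepsilon$. By Step~1, we may continue the trajectory within distance one of this curve so that it ends in $U_{n+1}$ and the new piece satisfies $[z]_{1/2}<2^{-n}\varepsilon'$.

The resulting trajectory is defined on $[0,\varepsilon)$ and tends to infinity. Since $z$ vanishes at all junctions, $[z]_{1/2}\leq\varepsilon'$ and $\abs z\leq\varepsilon'\sqrt\varepsilon$. For small $\varepsilon'$, this gives $\norm y_{1/2}<\varepsilon$. The last assertion follows from Lemma~\ref{lem:adversary}.
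\end{proof}

\begin{theorem}\label{thm:sharp}
Let $r\geq1$, $m\geq2$, $N=\R^m$, $y_0=0$, $\kappa\geq0$ and $\alpha\in[0,1)$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are a controller of order $\alpha$ and $\delta>0$ with the following property. For each system in $\Sigma_\kappa$ of relative degree $r$, each drift $a$ and each initial state with $\abs{y^{(i)}(0)}<\delta$ for $i<r$, the closed loop has a solution on $[0,\infty)$, and all its solutions are bounded and satisfy $\abs y<1$.
\item $\alpha>\max\set{\frac12,\frac\kappa{1+\kappa}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let (ii) hold. Take~\eqref{eq:controller} with $\psi\equiv1$, $\lambda=1$, $\mathcal N(k)=k\cos k$ and $\ell_j=2^{(1-\alpha)j}$. By Theorems~\ref{thm:funnel} and~\ref{thm:explicit}, it serves all of $\Sigma_\kappa$. The quantities $\sup\abs{z_i}$ and $[z]_\alpha$ are bounded by a multiple of $\norm y_\alpha$. If this norm is small, then no filter is active by Lemma~\ref{lem:bank}(iv), and $k\leq2$. The controller thus has order $\alpha$.

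Now let (ii) fail, and fix a controller of order $\alpha$. For $c>0$ and a function $\Theta$ with $\Theta'(\eta)=(1+\eta^2)^{\kappa/2}$, consider the system on $(\R^m)^r\times\R$ given by
\begin{equation}\label{eq:spiral}
\begin{aligned}
\dot z_i&=z_{i+1}-z_i\quad(i<r),\qquad\dot z_r=u,\qquad y=z_1,\\
\dot\eta&=-c\eta+u_1\cos\Theta(\eta)+u_2\sin\Theta(\eta).
\end{aligned}
\end{equation}
It has relative degree $r$, $\Gamma=I$ and $P=B$. On $X_n$, all $z_i$ are bounded and $q=(O(1),-c\eta+O(1))$. Hence it belongs to $\Sigma_\kappa$ with $W=\sqrt{1+\abs x^2}$. By Lemma~\ref{lem:adversary}, it suffices to find, for suitable $c$, trajectories with $\abs\eta\to\infty$ and arbitrarily small $\norm y_\alpha$. If $z_i(0)=0$ for $i<r$, then $\norm y_\alpha$ is bounded by a fixed multiple of $\sup\abs{z_r}+[z_r]_\alpha$. We may therefore assume that $r=1$.

If $\alpha\leq\frac12$, then Theorem~\ref{thm:holonomy} applies, because $[P_1,P_2]=\Theta'(\eta)\,\partial/\partial\eta\neq0$.

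It remains to treat $\frac12<\alpha\leq\alpha_*:=\kappa/(1+\kappa)$. Identify the first two output coordinates with $\mathbb C$, and set the others to zero. For $\eta_0\geq2$, put
\begin{align}\label{eq:fresnel}
\eta(t):=\eta_0\mathrm e^{ct},\qquad y(t):=-2\int_{\eta(t)}^\infty\mathrm e^{\mathrm i\Theta(s)}\,\dd s.
\end{align}
Since $\Theta'$ increases to infinity, integration by parts shows that the integral converges and $\abs y\leq4/\Theta'(\eta)\leq4\eta^{-\kappa}$. We have $\dot y=2c\eta\,\mathrm e^{\mathrm i\Theta(\eta)}$, so that~\eqref{eq:fresnel} is a trajectory of~\eqref{eq:spiral}. For $s<t$,
\begin{align}\label{eq:increment}
\abs{y(t)-y(s)}\leq\min\set{\frac8{\Theta'(\eta(s))},\ 4c\eta(s)(t-s)}.
\end{align}
Here, the second bound follows from the formula for $\dot y$ if $c(t-s)\leq1$, and from the first bound otherwise. The geometric mean of the two bounds with weights $1-\alpha_*$ and $\alpha_*$ gives $[y]_{\alpha_*}\leq8c^{\alpha_*}$. Hence $\norm y_\alpha\leq3\norm y_{\alpha_*}$ is arbitrarily small if $c$ is small and $\eta_0$ is large.
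\end{proof}

\begin{remark}\label{rem:nouniversal}
The sequence in Theorem~\ref{thm:exist} must depend on the system. Given $\ell$, take~\eqref{eq:spiral} with $r=c=1$, and let $\Theta'\geq1$ increase so fast that $\Theta'(\eta)\geq2^j$ whenever $\ell_j<\eta$. This system is minimum phase. By~\eqref{eq:increment}, its unbounded trajectory~\eqref{eq:fresnel} satisfies~\eqref{eq:modulus} with $n=8$, so that $\ell$ is not admissible.
\end{remark}

\section{Example: A leaky nonholonomic integrator}\label{sec:example}

The drift in Theorem~\ref{thm:holonomy} depends on the controller. For controllers that are locally of order zero, one fixed system is enough. Let $y\in\mathbb C=\R^2$, $\eta\in\R$ and $y\wedge v:=y_1v_2-y_2v_1$, and consider
\begin{align}\label{eq:example}
\dot y=\eta^4\big(\mathrm i+1-\eta^2\abs y^2\big)y+u,\qquad\dot\eta=-\eta+y\wedge\dot y.
\end{align}
This polynomial system has relative degree one, $\Gamma=I$ and zero dynamics $\dot\eta=-\eta$. Its inverse dynamics are given by $q=(0,-\eta)$ and $Pv=(v,y\wedge v)$. It is minimum phase, and it belongs to $\Sigma_0$ with $W=\sqrt{1+\abs x^2}$.

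Let $y_0=0$, and consider an input with $\abs u\leq1/\varepsilon$. Put $p:=\eta^2\abs y^2$. For $p\in[\frac12,2]$ and large $\eta$, we have
\begin{align*}
\dot\eta&=-\eta+p\eta^2+y\wedge u\geq\eta^2/4,\\
\dot p&=2\eta^4p(1-p)+2p\dot\eta/\eta+2\eta^2\langle y,u\rangle=2\eta^4p(1-p)+O(\eta).
\end{align*}
If $\eta(0)=\eta_0$ is large and $\abs{y(0)}=1/\eta_0$, then $p$ stays in $[\frac12,2]$. Hence $\eta$ escapes to infinity no later than at time $4/\eta_0$, while $\abs y\leq\sqrt2/\eta$ tends to zero. For large $\eta_0$, a controller that is locally of order zero thus sees only a short and small signal, and its input does obey the assumed bound.

No such controller makes~\eqref{eq:example} forward complete, even if it is designed with full knowledge of the model. In particular, narrowing the funnel of a static funnel controller does not help. On the other hand, Theorems~\ref{thm:funnel} and~\ref{thm:explicit} show that~\eqref{eq:controller} with $\ell_j=2^{j/4}$ and $\mathcal N(k)=k$ achieves the control objective. It does so for all references and funnels as in Assumption~\ref{ass:funnel}, all $y(0)$ in the funnel and all $\eta(0)$.

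\section{Conclusion and outlook}

Riemannian funnel control extends to nonlinear outputs and arbitrary relative degree for minimum phase systems with sign-definite gain, and no normal form is needed. The new difficulty is the holonomy of the input distribution, which can turn small oscillations of the error into unbounded internal motion. It is overcome by prescribing a modulus of continuity for the highest measured derivative. For the class $\Sigma_\kappa$, the critical H\"older exponent is $\max\set{1/2,\kappa/(1+\kappa)}$, and the critical exponent itself does not suffice.

We have assumed exact measurements. Theorem~\ref{thm:sharp} shows that sensitivity to small rough signals cannot be avoided when the matched drift is arbitrary. It remains open how much noise can be tolerated when a growth bound for the drift is known. Reference submanifolds with non-trivial normal bundle are not covered either, since the filters compare errors at different times in one fixed vector space.

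\end{document}
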